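# The probability of jamming and the optimal convergence rate of interior backtracking at a boundary solution of bound-constrained semismooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often a Newton method, kept strictly inside a box by shortening its steps, fails to reach a nearby regular solution on the boundary. Consider a $C^2$ system with exact Newton directions $s_k$, and let $\Phi$ be the normalized outward flux of the quadratic part of the Newton map through the active faces. Suppose that every step is cut at the boundary if necessary and then multiplied by $\theta_k=1-c\|s_k\|^\gamma\in(0,1)$, with $0\le\gamma<1$. Then the proportion of failing starting points at distance $\varepsilon$ is $(c^{-1/(1+a)}\Phi+o(1))\varepsilon^a$, where $a=\sqrt{1-\gamma}$. If $\Phi>0$, the customary choice $1-\theta_k=O(\|s_k\|)$ fails from a proportion bounded away from zero. Among suitably regular rules, an integral test at the scale of the iterated logarithm separates these two behaviors. We also give a rule that fails from a proportion $O(\varepsilon)$ and otherwise achieves $e_{k+1}=O(L_ke_k^2)$ for the errors, whenever $L_k\ge2$, $\sum 1/L_k<\infty$ and $L_{k+1}/L_k$ is bounded. On an open set of systems with a given boundary solution, this summability is necessary for superlinear convergence at that rate, whatever the step lengths. The results are proved for $p$-order semismooth systems and forcing terms of order $p$. Those involving $\Phi$ assume that the flux exists.

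*MSC:* 65H10; 65K05; 90C30; 90C33

*Keywords:* Semismooth equation; Inexact generalized Newton method; Interior backtracking; Jamming; Rate of convergence

## 1. Introduction

Let $n\ge2$, and consider the system

$$H(x)=0,\qquad x\in\Omega\overset{\rm def}=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $\Omega$ has nonempty interior and $H$ is a locally Lipschitz map from a neighborhood of $\Omega$ to $\mathbb R^n$. The associated merit problem is

$$\min\ h(x)\overset{\rm def}=\tfrac12\|H(x)\|^2\quad\text{s.t. }x\in\Omega.\tag{1.2}$$

The simplest way to keep Newton iterates in $\operatorname{int}(\Omega)$ is to compute the step length $\Lambda_k$ at which the direction $s_k$ meets the boundary, and to step back by a factor $\theta_k<1$.

Coleman and Li [4] took $1-\theta_k=O(\|s_k\|)$ and obtained quadratic convergence to nondegenerate minimizers. Bellavia, Macconi and Morini [1] used this device for smooth equations, with quadratic convergence to interior solutions. Zhu [13] combined interior backtracking with inexact generalized Newton directions and a nonmonotone line search. The theorems in [13] assume, among other things, that $\Lambda_k$ stays away from zero or that $\min\{1,\Lambda_k\}\to1$. At a boundary solution these are assumptions about the iterates, and it is natural to ask how many starting points actually lead to the solution.

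Shortening the step is known to cause difficulties. Heinkenschloss, Ulbrich and Ulbrich [8] illustrated them on a degenerate minimization problem and used a projection instead. Ulbrich [11] and Kanzow and Klug [9] obtained fast local convergence for (1.1) with projections. Wächter and Biegler [12] showed by an example that line search interior methods can stall at nonstationary points, and Byrd, Marazzi and Nocedal [2] analyzed such false convergence further. To our knowledge, neither the size of the failing set near a regular solution nor the best rate obtainable from step lengths alone has been determined.

In this paper we study both. Let $J(\varepsilon)$ be the proportion of interior starting points at distance $\varepsilon$ from the solution from which the method fails. Measuring a domain of convergence by its density goes back to Griewank [6], who treated singular roots. For $C^2$ systems and exact directions, the step length $(1-c\|s_k\|^\gamma)\min\{1,\Lambda_k\}$ gives

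$$J(\varepsilon)=\big(c^{-1/(1+a)}\Phi+o(1)\big)\varepsilon^{a},\qquad a=\sqrt{1-\gamma},\quad 0\le\gamma<1,\tag{1.3}$$

where $\Phi$ is computed from the first two derivatives of $H$ at the solution.

If $\Phi>0$ and $1-\theta_k=\varphi(\|s_k\|)$, with $\varphi$ subject to monotonicity and regularity conditions, then $J(\varepsilon)\to0$ exactly when

$$\int_0\frac{dt}{\varphi(t)\log(1/t)}<\infty .$$

Thus $\varphi(t)=t(\log\log(1/t))^\delta$ passes the test for $\delta>1$ and fails it for $0\le\delta\le1$. The customary rule is the case $\delta=0$. For a strongly monotone complementarity problem in two variables, we show that this rule fails from every interior starting point.

The algorithm is stated in Section 2, and the integral test is proved in Section 3. Section 4 contains (1.3), a lower bound on $J$ for all step length rules, and a new rule that is optimal in the worst case in both the order of $J$ and the rate. Applications are in Section 5.

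*Notations.* The norm is Euclidean, $t_-=\max\{0,-t\}$, and $x_{k,i}$ is the $i$th component of $x_k$. We write $\partial_BH$ for the B-subdifferential and $\partial H$ for its convex hull. For a unit vector $z$, the notation $x\to_z0$ means that $x\to0$ within $\operatorname{int}(\Omega)$ and $x/\|x\|\to z$.

## 2. Algorithm

Let $0<p\le1$. The map $H$ is *$p$-order semismooth* at $x^*$ if it is directionally differentiable there and

$$Vd-H'(x^*;d)=O(\|d\|^{1+p})\quad\text{for }V\in\partial H(x^*+d),\ d\to0.\tag{2.1}$$

It is *BD-regular* at $x^*$ if $\partial_BH(x^*)$ contains no singular matrix.

**Lemma 2.1** (see [10, Proposition 3]). *If both properties hold at a zero $x^*$, there is $\chi>0$ such that $\|V^{-1}\|\le\chi$ and $\|x-x^*\|\le\chi\|H(x)\|$ for all $x$ near $x^*$ and all $V\in\partial_BH(x)$.*

### 2.1. The interior backtracking method

Fix $\beta\in(0,\frac12)$, $\omega\in(0,1)$, an integer $M\ge0$ and $x_0\in\operatorname{int}(\Omega)$. For $k=0,1,\dots$ do the following.

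1. Choose $V_k\in\partial_BH(x_k)$, $\eta_k\in[0,1)$ and an inexact Newton direction [5] with
$$\|H(x_k)+V_ks_k\|\le\eta_k\|H(x_k)\|.\tag{2.2}$$
2. Put $\Lambda_k=\sup\{\alpha\mid x_k+\alpha s_k\in\Omega\}$, and choose $\alpha_k\in(0,1]$ with $\alpha_k<\Lambda_k$.
3. Replace $\alpha_k$ by $\omega\alpha_k$ until the nonmonotone test [7]
$$h(x_k+\alpha_ks_k)\le\max_{0\le j\le\min\{k,M\}}h(x_{k-j})+\beta\alpha_kH(x_k)^{\rm T}V_ks_k\tag{2.3}$$
holds. Set $x_{k+1}=x_k+\alpha_ks_k$.

An infinite sequence generated in this way is called a *run*. We define $\nu_k\ge0$ by $\min\{1,\Lambda_k\}=1/(1+\nu_k)$.

### 2.2. Step length rules

A *step-back function* is a map $\varphi:(0,\infty)\to(0,\bar\varphi]$, with $\bar\varphi<1$, such that both $\varphi$ and

$$\rho(t)\overset{\rm def}=t^p/\varphi(t)$$

are nondecreasing. In particular, $\varphi(t)\le\varphi(\kappa t)\le\kappa\varphi(t)$ for $\kappa\ge1$. With $\varphi_k=\varphi(\|s_k\|)$, the corresponding rule in Step 2 is

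$$\alpha_k=(1-\varphi_k)\min\{1,\Lambda_k\}.\tag{2.4}$$

Our proofs of failure use at most the inequality

$$\alpha_k\ge(1-\varphi_k)\min\{1,\Lambda_k\}.\tag{2.5}$$

Given numbers $L_k\ge2$, we also introduce the rule

$$\alpha_k=\frac1{1+L_k(\nu_k+\|s_k\|^p)}.\tag{2.6}$$

**Remark 1.** Inequality (2.5) covers $\alpha_k=\min\{1,\theta_k\Lambda_k\}$ with $\theta_k\ge1-\varphi_k$. It also covers the variant that steps back only when the full step is not strictly feasible. Near a solution, the customary requirements $\theta_k\ge\theta_l>0$ and $1-\theta_k\le C\|s_k\|$ give (2.5) with $\varphi(t)=\min\{1-\theta_l,Ct^p\}$.

**Remark 2.** In [13] the direction is written $s_k=D_k^{-1}\widehat s_k$, with $D_k$ an affine scaling matrix. This substitution turns the residual condition of [13] into (2.2). Restoring feasibility by powers of $\omega$, as is done there, is one admissible choice in Step 2. The results below for arbitrary step lengths apply to it.

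## 3. Convergence analysis

The first two assumptions are in force throughout Sections 3 and 4.

**Assumption A1.** The point $x^*\in\partial\Omega$ is a zero at which $H$ is BD-regular and $p$-order semismooth.

**Assumption A2.** Near $x^*$ we have $s_k=s(x_k)$, where $s$ is a Borel map and $s(x)$ satisfies (2.2) at $x$ with a forcing term $O(\|H(x)\|^p)$.

After translating, reflecting and permuting coordinates, we may assume that $x^*=0$ and that the active bounds are $x_1,\dots,x_m\ge0$. Put

$$N(x)=x+s(x),\qquad d(x)=\min_{i\le m}x_i,\qquad e_k=\|x_k\|,\qquad d_k=d(x_k),\qquad\zeta_k=d_k/e_k.$$

Let $\Sigma$ be the set of unit vectors with $z_1,\dots,z_m>0$. For $i\le m$, let $\Sigma_i$ be the set of unit vectors with $z_i=0$ and $z_j>0$ for the other $j\le m$. These sets carry the surface measures of dimensions $n-1$ and $n-2$. The next assumption is used only where it is mentioned.

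**Assumption A3.** For each $i\le m$ and almost every $z\in\Sigma_i$, the limit $b_i(z)=\lim_{x\to_z0}N_i(x)_-/\|x\|^{1+p}$ exists.

Under A3, the *outward flux* is

$$\Phi\overset{\rm def}=\frac1{|\Sigma|}\sum_{i=1}^m\int_{\Sigma_i}b_i(z)\,dz.\tag{3.1}$$

**Lemma 3.1.** *There are $r_0\in(0,\frac13]$ and $C_0\ge1$ such that the following hold whenever $e_k\le r_0$.*

1. $\|N(x_k)\|\le C_0e_k^{1+p}\le e_k/2$.
2. $\nu_k=\max_{i\le m}N_i(x_k)_-/x_{k,i}\le C_0e_k^{1+p}/d_k$.
3. *Every $\alpha_k\in(0,1]$ satisfies (2.3).*
4. *The errors decrease from index $k$ on, and the run converges. A limit other than $0$ is neither a solution of (1.1) nor a stationary point of (1.2).*

**Proof.** For almost every $t$, the derivative of $t\mapsto H(tx)$ belongs to $\partial H(tx)x$; see [3, Section 2.6]. By (2.1) it equals $H'(0;x)+O(\|x\|^{1+p})$, uniformly for $0<t\le1$. Integrating over $[0,1]$ and over $[1-\alpha,1]$ gives

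$$H(x)-Vx=O(\|x\|^{1+p}),\qquad H((1-\alpha)x)=(1-\alpha)H(x)+O(\alpha\|x\|^{1+p}),\tag{3.2}$$

for $V\in\partial H(x)$ and $0\le\alpha\le1$.

Since $VN(x)=(Vx-H(x))+(H(x)+Vs(x))$, statement 1 follows from Lemma 2.1 and A2. For small $r_0$ the inactive bounds hold strictly on the ball of radius $r_0$. Statement 2 then follows from

$$x+\alpha s(x)=(1-\alpha)x+\alpha N(x).\tag{3.3}$$

By (3.2), (3.3), Lipschitz continuity and Lemma 2.1,

$$\|H(x+\alpha s)\|\le\big(1-\alpha+O(\alpha\|x\|^p)\big)\|H(x)\|.$$

Hence $h(x+\alpha s)-h(x)\le-\alpha(1-o(1))h(x)$, uniformly in $\alpha\in(0,1]$. Also $H(x)^{\rm T}Vs=-(2+o(1))h(x)$. As $2\beta<1$, statement 3 follows.

Finally, $e_{k+1}\le(1-\alpha_k/2)e_k$, and so $\|x_{k+1}-x_k\|\le\frac32\alpha_ke_k\le3(e_k-e_{k+1})$. Thus the run converges. At a limit $\bar x\ne0$ we have $H(\bar x)\neq0$, and (3.2) gives $\|H((1-\alpha)\bar x)\|\le(1-\alpha/2)\|H(\bar x)\|$. So $-\bar x$ is a feasible descent direction. □

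A run that enters this ball and has a nonzero limit is said to *jam*. For a Borel step length rule and $\varepsilon\le r_0$, define

$$J(\varepsilon)=\big|\{z\in\Sigma\mid\text{the run from }x_0=\varepsilon z\text{ jams}\}\big|\,/\,|\Sigma|.$$

For $e_k\le r_0$, Lemma 3.1 gives $\frac12\le\varphi_k/\varphi(e_k)\le\frac32$, and this ratio tends to $1$ as $e_k\to0$.

**Lemma 3.2.** *If $e_k\le r_0$ and (2.4) is used, then*

$$d_{k+1}\ge\varphi_kd_k,\qquad\Big|\frac{e_{k+1}}{e_k}-\varphi_k\Big|\le\frac{2C_0e_k^{1+p}}{d_k}\le\varphi_kR_k,\quad\text{where }R_k\overset{\rm def}=\frac{4C_0\rho(e_k)}{\zeta_k}.\tag{3.4}$$

**Proof.** The point $x_{k+1}$ is $\varphi_kx_k$ plus $1-\varphi_k$ times a point of $\Omega$. This gives the first inequality. Moreover,

$$1-\alpha_k=\frac{\varphi_k+\nu_k}{1+\nu_k}\in[\varphi_k,\varphi_k+\nu_k].\tag{3.5}$$

By (3.3), $|e_{k+1}/e_k-\varphi_k|\le\nu_k+C_0e_k^p$. Now use Lemma 3.1, $d_k\le e_k$ and $\varphi(e_k)\le2\varphi_k$. □

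The behavior of (2.4) is governed by

$$I(\varphi)\overset{\rm def}=\int_0^{1/3}\frac{\rho(t)\,dt}{t\log(1/t)}.$$

**Lemma 3.3.**

1. *Let $I(\varphi)<\infty$ and $0<\kappa<1$. There is a function $T$, with $T(\varepsilon)\to0$ as $\varepsilon\to0$, such that $\sum_k\rho(t_k)\le T(t_0)$ for every finite or infinite sequence in $(0,\frac13]$ satisfying $t_{k+1}\le t_k\min\{\kappa,3\varphi(t_k)\}$.*
2. *If $I(\varphi)=\infty$, $t_k\in(0,\frac13]$ and $t_{k+1}\ge t_k^4$ for all large $k$, then $\sum_k\rho(t_k)=\infty$.*

**Proof.** Put $\xi_k=\log\log(1/t_k)$ and $\tilde\rho(\xi)=\rho(\exp(-\exp\xi))$. The function $\tilde\rho$ is nonincreasing, and it is integrable at infinity exactly when $I(\varphi)<\infty$. In statement 2 we have $\xi_k\le k\log4+O(1)$, which proves that statement.

For statement 1, the indices with $3\varphi(t_k)>t_k^{p/2}$ contribute at most $3t_0^{p/2}/(1-\kappa^{p/2})$. At every other index, $\xi_{k+1}\ge\xi_k+\log(1+p/2)$. Since $\xi_k$ increases, those indices contribute at most $\sum_{j\ge0}\tilde\rho(\xi_0+j\log(1+p/2))$. Both bounds tend to zero with $t_0$. □

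To study failure we remove the radial contraction from the iterates. As long as $\alpha_k<1$, set $P_0=e_0$ and

$$P_{k+1}=(1-\alpha_k)P_k,\qquad y_k=\frac{x_k}{P_k},\qquad w_k=\frac{N(x_k)}{P_k^{1+p}},\qquad\tau_k=\frac{\alpha_kP_k^p}{1-\alpha_k}.$$

If $e_0\le r_0$, then $\|w_k\|\le C_0\|y_k\|^{1+p}$. From (3.3) we obtain

$$y_{k+1}=y_k+\tau_kw_k,\qquad\tau_k=\frac{P_k^{1+p}}{P_{k+1}}-P_k^p\ge\frac{P_k^p-P_{k+1}^p}{p}.\tag{3.6}$$

The inequality holds because $(1-\sigma^p)/p\le\log(1/\sigma)\le1/\sigma-1$ for $0<\sigma\le1$.

**Definition 3.4.** A run with $e_0\le r_0$ is *pressed* against bound $i\le m$, with constant $B\ge1$, if for all $k$ we have $\alpha_k<1$ and

$$B^{-1}\le\|y_k\|\le B,\qquad w_{k,i}\le-B^{-1},\qquad w_{k,j}\ge-By_{k,j}\quad(j\le m,\ j\ne i).$$

**Lemma 3.5.** *Let $z\in\Sigma_i$ be a point at which $b_i(z)$ exists, and let $0<b<b_i(z)$. There are $\delta>0$ and $B$ such that every run with $e_0\le\delta$ and $\|x_0/e_0-z\|\le\delta$ is pressed against bound $i$ with constant $B$, whatever its step lengths. Moreover, $\sum_k\tau_k\le y_{0,i}/b$.*

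**Proof.** Choose $r\le r_0$ so small that $z_j\ge2r$ for the other active indices, and so that

$$N_i(Py)\le-bP^{1+p}\quad\text{whenever }0<P\le r,\ \|y-z\|\le r,\ Py\in\operatorname{int}(\Omega).$$

Put $\delta=r/(1+3C_0/b)$. Suppose that $\|y_j-z\|\le r$ for all $j\le k$. For these $j$ the full step is infeasible, so $\alpha_j<1$. Also $w_{j,i}\le-b$ and $\|w_j\|\le3C_0$. Feasibility and (3.6) give

$$0<y_{k+1,i}\le y_{0,i}-b\sum_{j\le k}\tau_j.$$

Since $y_{0,i}\le\delta$, it follows that $\|y_{k+1}-z\|\le\delta+3C_0\delta/b=r$. Induction proves the lemma with $B=\max\{1/b,3C_0/r\}$. □

**Lemma 3.6.** *Let a run satisfying (2.5) be pressed against bound $i$ with constant $B$, and suppose that it converges to $0$. Put $g_k=1/y_{k,i}$. Then $g_k$ increases, $g_k\ge1/B$, $\sum_k\tau_k<\infty$, and*

$$P_{k+1}\ge\frac{g_kP_k^{1+p}}{2B},\tag{3.7}$$

$$\liminf_{k\to\infty}2^{-k}\log g_k\le0,\tag{3.8}$$

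$$\tau_k\ge\frac{1-\bar\varphi}{2C_0B^2}\cdot\frac{\rho(P_k)}{1+\rho(P_k)g_k},\tag{3.9}$$

$$g_{k+1}\ge\frac{\rho(P_k)g_k^2}{3B^2}\quad\text{whenever }g_k\ge B^2.\tag{3.10}$$

**Proof.** Definition 3.4 and (3.6) give the first two assertions, together with $\sum_{j\ge k}\tau_j\le B/g_k$. Since $P_k\le Be_k\to0$, summing the inequality in (3.6) gives $P_k^p\le B/g_k$. Hence $P_k^{1+p}/P_{k+1}=\tau_k+P_k^p\le2B/g_k$, which is (3.7).

Put $\ell_k=\log(1/P_k)>0$. By (3.7), $\log(g_k/(2B))\le2\ell_k-\ell_{k+1}$. All partial sums of $\sum_k2^{-k}\log(g_k/(2B))$ are therefore at most $2\ell_0$. This proves (3.8).

The ratio $N_j(x_k)_-/x_{k,j}$ is at most $BP_k^p$ for active $j\ne i$. For $j=i$ it lies between $g_kP_k^p/B$ and $C_0B^2g_kP_k^p$. Thus $\nu_k\le C_0B^2g_kP_k^p$. Also $\varphi_k\le\frac32B\varphi(P_k)$. By (2.5) we have $\tau_k\ge(1-\bar\varphi)P_k^p/(\varphi_k+\nu_k)$, and (3.9) follows.

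If $g_k\ge B^2$, the maximum in the formula for $\nu_k$ is attained at $i$. Then

$$x_{k+1,i}=(1-\alpha_k(1+\nu_k))x_{k,i}\le\varphi_kx_{k,i}.$$

So $g_{k+1}\ge g_kP_{k+1}/(\varphi_kP_k)$, and (3.7) yields (3.10). □

**Lemma 3.7.** *Assume that*

$$I(\varphi)=\infty\quad\text{and}\quad\liminf_{t\to0}\rho(t^2)/\rho(t)>0.\tag{3.11}$$

*Then every pressed run satisfying (2.5) jams.*

**Proof.** Suppose that the run converges to $0$. By (3.7), $P_{k+1}\ge P_k^4$ for large $k$. Lemma 3.3 gives $\sum\rho(P_k)=\infty$, and (3.11) shows that $\rho(P_{k+1})/\rho(P_k)$ is bounded away from zero.

Put $G_k=\rho(P_k)g_k$. Since $\sum\tau_k<\infty$, inequality (3.9) forces $G_k$ to be unbounded. As $\rho(P_k)$ is bounded and $g_k$ increases, $g_k\to\infty$. By (3.10) there is $c_1>0$ with $G_{k+1}\ge c_1G_k^2$ for all large $k$. Choose a large $k_0$ with $c_1G_{k_0}\ge2$. Then $c_1G_k\ge2^{2^{k-k_0}}$ for $k\ge k_0$. Because $g_k\ge G_k/\rho(P_0)$, this contradicts (3.8). □

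We can now state the integral test.

**Theorem 3.8.**

1. *Let $I(\varphi)<\infty$, and use (2.4). There is a function $\tilde T$, with $\tilde T(\varepsilon)\to0$ as $\varepsilon\to0$, such that every run with $e_0\le r_0$ and $\zeta_0\ge\tilde T(e_0)$ converges to $0$ and satisfies $e_{k+1}/(e_k\varphi(e_k))\to1$. In particular, $J(\varepsilon)\to0$.*
2. *Assume A3, $\Phi>0$ and (3.11). There are a nonempty open set $U\subset\Sigma$ and $\delta>0$ such that every run satisfying (2.5), with $x_0/e_0\in U$ and $e_0\le\delta$, jams. In particular, $\liminf_{\varepsilon\to0}J(\varepsilon)>0$.*

*Consequently, if A3 holds, $\Phi>0$ and $\lim_{t\to0}\rho(t^2)/\rho(t)$ exists, then rule (2.4) has $J(\varepsilon)\to0$ if and only if $I(\varphi)<\infty$.*

**Proof.** Fix $\delta\in(0,1)$ with $\kappa=(1+\delta)\bar\varphi<1$. Take $T$ from Lemma 3.3 and put $\tilde T=8C_0T/\delta$.

Suppose that $\zeta_j\ge\zeta_0/2$ for $j\le k$. Since $\rho(e_j)\le\rho(e_0)\le T(e_0)$, we have $R_j\le\delta$. By (3.4), for these $j$,

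$$e_{j+1}\le e_j\min\{\kappa,3\varphi(e_j)\},\qquad\zeta_{j+1}\ge\frac{\zeta_j}{1+R_j}\ge\zeta_j-4C_0\rho(e_j).$$

Hence $\zeta_{k+1}\ge\zeta_0-4C_0T(e_0)\ge\zeta_0/2$. By induction these bounds hold for all $k$. Thus $e_k\to0$ and $R_k\to0$, and (3.4) gives the rate.

For statement 2, choose $i$ and $z\in\Sigma_i$ with $b_i(z)>0$, and apply Lemmas 3.5 and 3.7.

For the last assertion, note that $\rho(t^2)/\rho(t)\to0$ means $\tilde\rho(\xi+\log2)/\tilde\rho(\xi)\to0$, which implies $I(\varphi)<\infty$. So if the limit exists and $I(\varphi)=\infty$, then (3.11) holds. □

**Remark 3.** Let $\varphi(t)=t^p(\log\log(1/t))^\delta$ near zero, continued as a constant. Statement 1 applies for $\delta>1$, and (3.11) holds for $0\le\delta\le1$. Condition (3.11) also holds for the customary rules of Remark 1.

## 4. The local convergence rate

We first determine how the failing set grows with the order of convergence. Up to Theorem 4.3, we use (2.4) with

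$$\varphi(t)=\min\{\bar\varphi,ct^\gamma\},\qquad c>0,\quad0\le\gamma<p,\tag{4.1}$$

where $c=\bar\varphi$ if $\gamma=0$. Decrease $r_0$ so that $\varphi(t)=ct^\gamma$ for $t\le2r_0$. Let

$$a=\sqrt{\tfrac14(1+p)^2-\gamma}-\tfrac12(1-p)\in(0,p],\quad\text{so that}\quad(p-a)(1+a)=\gamma.\tag{4.2}$$

Put $v(x)=d(x)/\|x\|^{1+a}$ and $v_k=v(x_k)$.

**Lemma 4.1.** *There is $\bar v$ such that every run with $e_0\le r_0$ and $v_0\ge\bar v$ converges to $0$, with $e_{k+1}/e_k^{1+\gamma}\to c$.*

**Proof.** Put $C_1=2C_0(2/c)^{1/(1+a)}$. By (4.2) and (3.4),

$$\frac{2C_0e_k^{1+p}}{d_k}\le\frac{C_1\varphi_k^{1/(1+a)}}{v_k},\qquad v_{k+1}\ge v_k\varphi_k\Big(\frac{e_k}{e_{k+1}}\Big)^{1+a}.\tag{4.3}$$

Choose $\bar v$ with $\kappa=\bar\varphi^{a/(1+a)}+C_1/\bar v<1$. If $v_k\ge\bar v$, then $e_{k+1}/e_k\le\kappa\varphi_k^{1/(1+a)}$, and so $v_{k+1}\ge v_k/\kappa$. Hence $e_k\to0$ and $v_k\to\infty$.

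For the rate it suffices to show that $R_k=(4C_0/c)e_k^{1+p-\gamma}/d_k$ tends to $0$. If $\gamma=0$, then $R_k=4C_0/(cv_k)$, and we are done.

Let $\gamma>0$. When $R_k\le1$, (3.4) gives $R_{k+1}\le4\varphi_k^{p-\gamma}R_k$. Since $\varphi_k\to0$, either $R_k\to0$ or $R_k>1$ for all large $k$. In the second case,

$$e_{k+1}/e_k\le2\varphi_kR_k\le12C_0e_k^{1+p}/d_k.$$

Then (4.3) gives $v_{k+1}\ge v_k(v_k/(6C_1))^{1+a}\ge v_k^2$ for large $k$, so $\log v_k$ grows at least like $2^k$. But $v_k\le d_k^{-a}$ and $d_{k+1}\ge\frac c2d_k^{1+\gamma}$, so $\log v_k=O((1+\gamma)^k)$. This is impossible because $\gamma<1$. □

**Lemma 4.2.** *Let $z\in\Sigma_i$ and $b_i(z)>0$. There are $\delta,\underline v>0$ such that every run with $e_0\le\delta$, $\|x_0/e_0-z\|\le\delta$ and $x_{0,i}\le\underline v\,e_0^{1+a}$ jams.*

**Proof.** Take $\delta$ and $B$ from Lemma 3.5, and suppose that the run converges to $0$. Put $W_k=g_kP_k^a\le g_k$, so that $W_0\ge1/\underline v$. If $\underline v\le B^{-2}$, then (3.10) holds for all $k$. Multiply it by the $a$th power of (3.7). Since $p-\gamma+a(1+p)=a(2+a)$, we obtain

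$$W_{k+1}\ge c_2W_k^{2+a},$$

with $c_2\in(0,1]$ independent of the run. If also $\underline v\le c_2/2$, induction gives $c_2W_k\ge2^{2^k}$. This contradicts (3.8). □

**Theorem 4.3.** *Assume A3, and use (2.4) with (4.1). Then, as $\varepsilon\to0$,*

$$J(\varepsilon)=(\Gamma\Phi+o(1))\,\varepsilon^a,\qquad\Gamma=\begin{cases}c^{-1/(1+a)}&\text{if }0<\gamma<p,\\[4pt]\dfrac{1-c^{1/(1+p)}}{c^{1/(1+p)}-c}&\text{if }\gamma=0.\end{cases}$$

**Proof.** Fix $z\in\Sigma_i$ at which $b=b_i(z)$ exists. For $v>0$, define

$$S(v)=\begin{cases}b/v&\text{if }\gamma>0,\\(cv+b)/(v+b)&\text{if }\gamma=0,\end{cases}\qquad f(v)=\frac{cv}{S(v)^{1+a}},$$

with $f(v)=\infty$ if $S(v)=0$. The ratio $f(v)/v$ is nondecreasing. It is less than $1$ for $v<\Gamma b$ and greater than $1$ for $v>\Gamma b$.

*The limit of one step.* Consider points $x\to_z0$ with $v(x)\to v\in(0,\infty)$, and let $x^+$ be their successors. Eventually $d(x)=x_i$. The other active indices contribute $O(\|x\|^p)$ to $\nu$, so

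$$\nu=(b/v+o(1))\|x\|^{p-a},\qquad\varphi(\|s(x)\|)=(c+o(1))\|x\|^\gamma.$$

If $\gamma>0$, then $0<p-a<\gamma$. If $\gamma=0$, then $a=p$. In both cases (3.5) and (3.3) give

$$x^+=\|x\|^{1+p-a}\big(S(v)z+o(1)\big).$$

In particular, $x^+\to_z0$ when $S(v)>0$. Since $(1+p-a)(1+a)=1+a+\gamma$ and $d(x^+)\ge\varphi(\|s(x)\|)x_i$, we obtain

$$\liminf v(x^+)\ge f(v).\tag{4.4}$$

If $b>0$, bound $i$ eventually determines $\nu>0$. Then $d(x^+)=\varphi(\|s(x)\|)x_i$, and hence $v(x^+)\to f(v)$.

*The threshold.* Now take a sequence of starting points $x_0\to_z0$ with $v(x_0)\to v\in(0,\infty)$.

Suppose that $v<\Gamma b$. For each fixed $j$ we have $x_j\to_z0$ and $v(x_j)\to f^j(v)$, where $f^j$ is the $j$th iterate of $f$. Since $f^j(v)\to0$, we can fix $j$ with $f^j(v)<\underline v$. Lemma 4.2, applied at $x_j$, shows that all but finitely many of the runs jam.

Suppose instead that $v>\Gamma b$ and that infinitely many of the runs jam. Along those runs $v(x_j)<\bar v$ for all $j$, by Lemma 4.1. Pass to a diagonal subsequence on which $v(x_j)\to v^{(j)}\le\bar v$ for every $j$. By induction, (4.4) gives $S(v^{(j)})>0$, $x_{j+1}\to_z0$ and

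$$v^{(j+1)}\ge f(v^{(j)})\ge(f(v)/v)\,v^{(j)}.$$

So $v^{(j)}$ is unbounded, a contradiction. Thus only finitely many of the runs jam.

*Integration.* Let $\mathbf e^i$ be the $i$th coordinate vector, and put

$$x^\varepsilon(z,v)=\varepsilon\big((1-v^2\varepsilon^{2a})^{1/2}z+v\varepsilon^a\mathbf e^i\big),\qquad z\in\Sigma_i,\quad0<v<\bar v.$$

Let $\chi_i^\varepsilon(z,v)=1$ if the run from this point jams and its $i$th coordinate is the smallest of the first $m$. Otherwise let $\chi_i^\varepsilon(z,v)=0$. By Lemma 4.1, every jamming start of norm $\varepsilon$ is represented in this way, and the representation is unique outside a null set. The surface element on $\Sigma$ is $\varepsilon^a(1-v^2\varepsilon^{2a})^{(n-3)/2}\,dv\,dz$. Therefore

$$\frac{J(\varepsilon)}{\varepsilon^a}=\frac{1+o(1)}{|\Sigma|}\sum_{i=1}^m\int_{\Sigma_i}\int_0^{\bar v}\chi_i^\varepsilon(z,v)\,dv\,dz.\tag{4.5}$$

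We may enlarge $\bar v$ so that $\bar v>\Gamma C_0\ge\Gamma b_i(z)$. By the threshold argument, $\chi_i^\varepsilon$ tends almost everywhere to the indicator of $\{v<\Gamma b_i(z)\}$. Bounded convergence completes the proof. □

The next theorem gives the amount of failure that no rule can avoid.

**Theorem 4.4.** *Under A3, every Borel step length rule satisfies*

$$\liminf_{\varepsilon\to0}J(\varepsilon)/\varepsilon^p\ge\Phi/p.$$

*The infimum of the left-hand side over all such rules equals $\Phi/p$.*

**Proof.** Use the points $x^\varepsilon(z,v)$ with $a=p$. If $pv<b_i(z)$, choose $b$ strictly between these two numbers. For small $\varepsilon$, Lemma 3.5 shows that the run is pressed and that

$$\sum_k\tau_k\le v\varepsilon^p/b<\varepsilon^p/p.$$

By (3.6), $P_k$ does not tend to $0$, so the run jams. For any fixed $\bar v>C_0/p$, relation (4.5) holds with $\ge$ in place of equality. Fatou's lemma gives the bound.

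For the second assertion, take $\gamma=0$ in Theorem 4.3 and note that $\Gamma\to1/p$ as $c\to1$. □

When $\Phi>0$, a higher order within the family (4.1) costs a larger failing set. Rule (2.6) avoids this conflict.

**Theorem 4.5.** *Let $L_k\ge2$, $\sum1/L_k<\infty$ and $\bar L=\sup_k L_{k+1}/L_k<\infty$, and use (2.6). There is $C$ such that every run with $e_0\le r_0$ and $d_0\ge Ce_0^{1+p}$ converges to $0$ with R-order at least $1+p$, and*

$$e_{k+1}\le(C/\zeta_0)\,L_k\,e_k^{1+p}\quad\text{for all }k.$$

*In particular, $J(\varepsilon)=O(\varepsilon^p)$.*

**Proof.** Put $\mu_k=L_k(\nu_k+\|s_k\|^p)$, so that $x_{k+1}=\alpha_k(\mu_kx_k+N(x_k))$. We have $N_i(x_k)\ge-\nu_kx_{k,i}$ for $i\le m$, and $\|s_k\|^p\ge e_k^p/2$. Hence

$$d_{k+1}\ge\alpha_k\mu_k(1-1/L_k)d_k,\qquad e_{k+1}\le\alpha_k\mu_k(1+2C_0/L_k)e_k.$$

Since $\sum1/L_k<\infty$, there is $c_3>0$, independent of the run, with $\zeta_k\ge c_3\zeta_0$. Thus $\nu_k\le C_0e_k^p/(c_3\zeta_0)$. It follows that every run with $e_0\le r_0$ satisfies

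$$e_{k+1}\le E_ke_k,\qquad E_k=C_2L_ke_k^p/\zeta_0,$$

for a constant $C_2$. Moreover $E_{k+1}\le\bar LE_k^{1+p}$, and $\bar L\ge1$. If $\zeta_0/e_0^p$ is large enough, then $\bar L^{1/p}E_0\le\frac12$. Induction gives $\bar L^{1/p}E_k\le2^{-(1+p)^k}$, which proves the theorem. □

The summability condition cannot be relaxed, even if the starting point and all step lengths are chosen with full knowledge of $H$.

**Theorem 4.6.** *Suppose that $m\ge2$ and that, for some $b>0$ and all interior $x$ near $0$,*

$$N_1(x)\le-b\|x\|^{1+p},\qquad N_j(x)\ge0\quad(2\le j\le m).\tag{4.6}$$

1. *Every run with $\sum e_k^p<\infty$ satisfies $\sum e_k^{1+p}/e_{k+1}<\infty$. Thus a run converging superlinearly to $0$ can satisfy $e_{k+1}=O(L_ke_k^{1+p})$ only if $\sum1/L_k<\infty$. In particular, no run converges to $0$ with $e_{k+1}=O(e_k^{1+p})$.*
2. *If (3.11) holds, then no run satisfying (2.5) has $0$ as an accumulation point, whatever its starting point in $\operatorname{int}(\Omega)$.*

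**Proof.** Decrease $r_0$ so that (4.6) holds on the ball of that radius. A run accumulating at $0$ enters the ball, so after renumbering we may assume $e_0\le r_0$. By Lemma 3.1, the run then converges to $0$.

The full step is always infeasible, so $\alpha_k<1$. By (3.6) and (4.6), $y_{k,2}$ is nondecreasing. Hence $\|y_k\|\ge y_{0,2}>0$ and $w_{k,1}\le-by_{0,2}^{1+p}$. Also $\|w_k\|\le(C_0/b)|w_{k,1}|$, so

$$\|y_k-y_0\|\le(C_0/b)(y_{0,1}-y_{k,1})\le C_0/b.$$

The run is therefore pressed against the first bound, and Lemma 3.7 proves statement 2.

For statement 1, a pressed run has $\sum\tau_k\le By_{0,1}$ and $B^{-1}\le e_k/P_k\le B$. Now sum the identity $P_k^{1+p}/P_{k+1}=\tau_k+P_k^p$. □

For example, under (4.6) superlinear convergence with $e_{k+1}=O(k(\log k)^2e_k^{1+p})$ is attainable, while superlinear convergence with $e_{k+1}=O(k(\log k)\,e_k^{1+p})$ is not.

**Remark 4.** Along the convergent runs of Theorem 4.5 we have $\min\{1,\Lambda_k\}\to1$. Under (4.6), however, the unit step is never feasible near the solution. So this limit condition, which appears in [13], does not by itself yield unit steps.

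## 5. Applications

In this section the Newton directions are exact.

*Smooth systems.* Let $H$ be $C^2$, with $H(0)=0$ and $H'(0)$ nonsingular. Taylor's formula gives

$$N(x)=Q(x)+o(\|x\|^2),\qquad Q(x)=\tfrac12H'(0)^{-1}H''(0)[x,x].$$

Thus A1–A3 hold with $p=1$ and $b_i(z)=Q_i(z)_-$. Both cases of Theorem 4.3 reduce to (1.3).

The flux vanishes exactly when $Q_i\ge0$ on $\Sigma_i$ for every active $i$. If some component of $H$ has the form $x_iG(x)$, with $G$ smooth and $G(0)\ne0$, then $Q_i=0$ on $\Sigma_i$. So a strictly complementary bound written as a product contributes nothing to $\Phi$.

As a check, take $H(x)=(x_1-x_2^2,x_2)$ on $\mathbb R^2_+$, which contains a parabola as does the example in [12]. Here $N(x)=(-x_2^2,0)$ and $\Phi=2/\pi$. For the constant rule $\varphi\equiv c$ and starting points near $0$,

$$\nu_k=\frac{x_{k,2}^2}{x_{k,1}},\qquad x_{k+1,2}=\frac{c+\nu_k}{1+\nu_k}\,x_{k,2},\qquad\nu_{k+1}=\frac{\nu_k}{c}\Big(\frac{c+\nu_k}{1+\nu_k}\Big)^2.$$

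If $\nu_0\le\sqrt c$, the run converges to $0$. If $\nu_0>\sqrt c$, then $\nu_k$ grows geometrically and $x_{k,2}$ has a positive limit. Near $0$ the failing set is therefore exactly $\{x_1<x_2^2/\sqrt c\}$, in agreement with (1.3).

*Systems satisfying (4.6).* Let $2\le m\le n$, $0<p\le1$ and $w=(-1,1,\dots,1)^{\rm T}$. The map $H(x)=x+\|x\|^{1+p}w$ satisfies A1, and $N(x)=p\|x\|^{1+p}(w+o(1))$. So (4.6) holds.

For $C^2$ maps, (4.6) follows from the inequalities $Q_1<0<Q_j$, $2\le j\le m$, on the closure of $\Sigma$. These define a nonempty $C^2$-open set among the maps vanishing at $x^*$.

*Complementarity problems.* Consider the problem $x\ge0$, $F(x)\ge0$, $x^{\rm T}F(x)=0$ in $\mathbb R^2$, where

$$F(x)=x+\tfrac14\big(1-\cos(x_1+x_2)\big)w,\qquad w=(-1,1)^{\rm T}.$$

Since $\|F'(x)-I\|\le\frac12$, the map $F$ is strongly monotone, and $0$ is the only solution. The Fischer–Burmeister reformulation is (1.1) with $\Omega=\mathbb R^2_+$ and

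$$H_i(x)=r_i-x_i-F_i(x),\qquad r_i=\sqrt{x_i^2+F_i(x)^2}.$$

**Corollary 5.1.** *For this system, no choice of step lengths makes the method of Section 2.1, with exact directions, converge Q-quadratically to the solution. With any of the customary rules of Remark 1, the method is well defined from every interior starting point, and the solution is never an accumulation point.*

**Proof.** The map $H$ is $1$-order semismooth, being built from the Euclidean norm and smooth maps. Since $F'(0)=I$, the elements of $\partial_BH(0)$ are diagonal with entries at most $\sqrt2-2$. So A1 holds.

In the open quadrant $H$ is smooth. Put $A_i=1-x_i/r_i\ge0$ and $B_i=1-F_i/r_i\ge0$, so that $A_i+B_i\ge2-\sqrt2$. Then

$$(H'(x)s)_i=-A_is_i-B_i(F'(x)s)_i.$$

A null vector of $H'(x)$ would satisfy $s^{\rm T}F'(x)s\le0$, so $H'(x)$ is nonsingular. The Newton direction is a descent direction for $h$, and the method is well defined.

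Because $H_i=-A_ix_i-B_iF_i$, the Newton equation reads $A_iN_i+B_i(F+F's)_i=0$. By Lemma 3.1, $N(x)=O(\|x\|^2)$. Therefore

$$F+F's=N-\tfrac18(x_1+x_2)^2w+O(\|x\|^3),$$

and

$$N_i(x)=\frac{B_i}{A_i+B_i}\Big(\tfrac18(x_1+x_2)^2w_i+O(\|x\|^3)\Big).$$

Now $x_1+x_2\ge\|x\|$, and $F_1\le x_1$ gives $B_1\ge A_1$. Near $0$ it follows that $N_1(x)\le-\|x\|^2/17$ and $N_2(x)\ge0$. Theorem 4.6 and Remark 3 complete the proof. □

**Concluding remark.** These results concern the infinite iteration in exact arithmetic. A run may jam so close to the solution that a practical stopping test accepts it. Methods that can change the direction, by a Cauchy step as in [1,4] or by a projection as in [8,9,11], lie outside the failure statements. Theorems 4.4 and 4.6 show that such a change is in general necessary, both for convergence from a full neighborhood and for the estimate $e_{k+1}=O(e_k^{1+p})$. When only the step length may be chosen, rule (2.6) attains the smallest worst-case order of the failing set, together with every rate $O(L_ke_k^{1+p})$ for which $L_k\ge2$, $\sum1/L_k<\infty$ and $L_{k+1}/L_k$ is bounded.

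## References

[1] S. Bellavia, M. Macconi, B. Morini, An affine scaling trust-region approach to bound-constrained nonlinear systems, Appl. Numer. Math. 44 (2003) 257–280.

[2] R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Programming 99 (2004) 127–148.

[3] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[4] T.F. Coleman, Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, SIAM J. Optim. 6 (1996) 418–445.

[5] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[6] A. Griewank, Starlike domains of convergence for Newton's method at singularities, Numer. Math. 35 (1980) 95–111.

[7] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

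[8] M. Heinkenschloss, M. Ulbrich, S. Ulbrich, Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption, Math. Programming 86 (1999) 615–635.

[9] C. Kanzow, A. Klug, An interior-point affine-scaling trust-region method for semismooth equations with box constraints, Comput. Optim. Appl. 37 (2007) 329–353.

[10] J.S. Pang, L. Qi, Nonsmooth equations: motivation and algorithms, SIAM J. Optim. 3 (1993) 443–465.

[11] M. Ulbrich, Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems, SIAM J. Optim. 11 (2001) 889–917.

[12] A. Wächter, L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, Math. Programming 88 (2000) 565–574.

[13] D. Zhu, Affine scaling inexact generalized Newton algorithm with interior backtracking technique for solving bound-constrained semismooth equations, J. Comput. Appl. Math. 187 (2006) 227–252.
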